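# SUPERADDITIVE FUNCTIONS, EIGENVALUES AND THE MAX-CUT PROBLEM

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $G=(V,E)$ be a graph of order $n$ with positive edge weights $c_{ij}$. The *max-cut problem* asks for the largest total weight $MC(G)$ of the edges joining a set $S\subset V$ to its complement. Mohar and Poljak [MP, Theorem 2.2] proved that

$$MC(G)\le \lambda_\infty\frac n4, \tag{1}$$

where $\lambda_\infty$ is the maximum eigenvalue of the Laplacian matrix $Q(G)$.

Delorme and Poljak [DP] strengthened (1) by perturbing the diagonal. Call a vector $u$ a *majorant* of $G$ if $\mathrm{Diag}(u)-Q(G)$ is positive semidefinite. Their bound is

$$MC(G)\le\varphi(G):=\min\Big\{\sum_i \frac{u_i}{4}\ \Big|\ u\text{ is a majorant of }G\Big\}. \tag{2}$$

It equals the semidefinite bound analysed by Goemans and Williamson ([PR], [GW]). Later work has added cutting planes, extended (1) to $k$-cuts ([DS], [N]), and improved it for Ramanujan graphs of degree 3 and 4 [NRT].

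In this paper we find all functions that may replace $u_i/4$ in (2), for any prescribed set of positive weights. For positive integer weights one of them is strictly better than (2), unless the optimal majorant consists of even integers. For unweighted graphs we obtain the best function $\Phi$ such that $MC(G)\le\Phi(\lambda_\infty)\,n$. It is given for every $\lambda$ by a minimum formula, and linear programming computes it to any precision. For $\lambda\ge4$ we also prove an explicit bound $\Psi\geq\Phi$ with $\Psi(\lambda)-\Phi(\lambda)=O(\lambda^{-3})$. We show that the exponent is sharp, and we determine when $\Psi(\lambda)=\Phi(\lambda)$. Negative weights, which (1) allows, are not treated.

The closest earlier work is that of Ben-Shimon, Eisner and Hoory [BEH]. They bound the adjacency spectral radius in terms of the average degree by solving a fractional relaxation, which is tight for a discrete set of average degrees. Our $\Psi$ is the Laplacian counterpart of their bound, and it has the same kind of extremal graphs. Nonconstant test vectors adapted to a cut were used for the bisection width in [BEMPT]. Our description of $\Phi$, which holds for every $\lambda$, combines edge labellings like those of Lu and Man [LM] with the configuration programs and superadditive functions of integer programming ([GG], [GJ]).

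The general inequality and its converse are proved in Section 2. Section 3 deals with $\Phi$ and $\Psi$, and Section 4 compares the bounds in some special classes. The graphs attaining $\Psi$, or nearly attaining it, are constructed in Section 5.

## 2. BASIC RESULTS ON MAJORANTS

Graphs have no loops or multiple edges. Let $A$ be the weighted adjacency matrix and $D$ the diagonal matrix of its row sums. Put $Q=D-A$ and $P=D+A$. Deleting edges preserves every majorant, since $z^TQz=\sum_{ij\in E}c_{ij}(z_i-z_j)^2$. For a bipartite graph, $P$ is obtained from $Q$ by conjugation with a diagonal $\pm1$ matrix. The constant vector with entries $\lambda$ is a majorant if and only if $\lambda_\infty\le\lambda$.

Let $C$ be a nonempty set of positive numbers. We call $W:[0,\infty)\to[0,\infty]$ *$C$-admissible* if

$$W(x)+W(y)\le W(x+y)\qquad\text{for all }x,y\ge0, \tag{3}$$

$$W(x)+W(y)\ge c\qquad\text{whenever } x,y>0,\ c\in C,\ \frac1x+\frac1y=\frac1c. \tag{4}$$

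By (3), $W$ is nondecreasing. When $C=\{1\}$ we simply say *admissible*. Since $W(x)\ge cW(x/c)$ for positive integers $c$, an admissible function is $C$-admissible for every set $C$ of positive integers.

The first lemma is a version for $P$ of the labelling criterion in [LM].

**Lemma 2.1.** *A vector $u$ is a majorant of a weighted bipartite graph $H$ if and only if there are positive numbers $x_{ij},x_{ji}$ for the edges $ij$ such that*

$$\frac1{x_{ij}}+\frac1{x_{ji}}=\frac1{c_{ij}}\quad\text{for every edge } ij,\qquad \sum_j x_{ij}\le u_i\quad\text{for every vertex } i.$$

Proof. Given such numbers, the Cauchy–Schwarz inequality yields $c_{ij}(z_i-z_j)^2\le x_{ij}z_i^2+x_{ji}z_j^2$. Summing over the edges shows that $u$ is a majorant.

Conversely, let $u$ be a majorant. Then $P-\mathrm{Diag}(u)$ is negative semidefinite and has nonnegative off-diagonal entries. The Perron–Frobenius theorem, applied to each component, gives a positive vector $g$ with $(Pg)_i\le u_ig_i$ for all $i$. Take $x_{ij}=c_{ij}(1+g_j/g_i)$. ∎

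**Theorem 2.2.** *Let $G$ have weights in $C$, let $u$ be a majorant of $G$, and let $W$ be $C$-admissible. Then*

$$MC(G)\le\sum_{i\in V}W(u_i).$$

Proof. Let $H$ be the spanning subgraph formed by a maximum cut. Then $u$ is a majorant of $H$. With the numbers of Lemma 2.1, conditions (4) and (3) give

$$MC(G)\le\sum_{ij\in E(H)}\big(W(x_{ij})+W(x_{ji})\big)\le\sum_iW(u_i).\qquad ∎$$

The function $W(x)=x/4$ gives (1) and (2). Let $e(x)$ denote the distance from $x$ to the nearest even integer.

**Corollary 2.3.** *Let $G$ have positive integer weights, and let $u$ be a majorant attaining $\varphi(G)$. Then*

$$MC(G)\le\varphi(G)-\sum_{i:\,u_i>0}\frac{e(u_i)^2}{4u_i}.$$

Proof. Put $W(0)=0$, and for $x>0$ put

$$W(x)=\max_{k=0,1,\dots}\Big(k-\frac{k^2}x\Big)=\frac x4-\frac{e(x)^2}{4x}.$$

Condition (3) follows from $(k+l)^2/(x+y)\le k^2/x+l^2/y$. Condition (4) with $c=1$ follows by taking $k=1$. ∎

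We now prove that Theorem 2.2 contains every bound of its form. A *label* is a pair $(c,x)$ with $c\in C$ and $x>c$. Its *weight* is $c$, and its *conjugate* is $(c,x^*)$, where $1/x+1/x^*=1/c$. A *star* is a finite, possibly empty, list of labels. Its *size* is the sum of their second entries. A family of stars is *balanced* if every label occurs in it as often as its conjugate.

**Lemma 2.4.** *Let $s_1,\dots,s_N$ be a balanced family with $M\ge1$ occurrences of labels, of total weight $T$. There is a bipartite graph with weights in $C$, of total weight $MT$, which has $2M$ vertices for each star. Assigning to each vertex the size of its star gives a majorant.*

Proof. Number the occurrences by $h\in\mathbb Z_M$. Choose an involution $h\mapsto h^*$ that sends each occurrence to an occurrence of the conjugate label; fixed points are allowed. The vertices are the triples $(v,p,\pm)$ with $1\le v\le N$ and $p\in\mathbb Z_M$.

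If $h$ lies in $s_v$ and $h^*$ in $s_{v'}$, join $(v,p,+)$ to $(v',p+h,-)$ for every $p$, by an edge with the weight of $h$. The ends of an edge determine $h$, so there are no multiple edges. Put the label of $h$ at the positive end and that of $h^*$ at the negative end. Each vertex then carries exactly the labels of its star, and Lemma 2.1 applies. ∎

**Theorem 2.5.** *Let $f:[0,\infty)\to[0,\infty]$. The inequality $MC(G)\le\sum_if(u_i)$ holds for all graphs $G$ with weights in $C$ and all their majorants $u$ if and only if $f\ge W$ for some $C$-admissible $W$.*

Proof. One direction is Theorem 2.2. For the other, let $\mathcal K$ be the set of nonnegative functions $w$ on labels satisfying $w(c,x)+w(c,x^*)=c$. It is convex, and it is compact in the product topology. Write $w(s)$ for the sum of $w$ over a star $s$. We claim that some $w\in\mathcal K$ satisfies $w(s)\le f(u)$ for all numbers $u\ge 0$ and all stars $s$ of size at most $u$.

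Suppose not. By compactness, finitely many of these conditions are already inconsistent, say those for the pairs $(s_v,u_v)$, where $f(u_v)<\infty$. They involve finitely many labels. The minimax theorem therefore gives numbers $y_v\ge0$ with

$$\min_{w\in\mathcal K}\sum_vy_v\big(w(s_v)-f(u_v)\big)>0.$$

The minimum is continuous in $y$, so we may take the $y_v$ rational, and then integral. Repeating or discarding pairs, we may assume that all $y_v=1$.

Choose $w\in\mathcal K$ as follows. Of two distinct conjugate labels of weight $c$, the one occurring less often in the family gets the value $c$ and the other gets $0$, with ties broken arbitrarily. A self-conjugate label gets $c/2$. Now delete the surplus occurrences of the more frequent label in each pair. The resulting family is balanced, and its total weight is

$$T=2\sum_vw(s_v)>2\sum_vf(u_v).$$

The graph of Lemma 2.4 has a majorant with entry $u_v$ at the $2M$ vertices belonging to $s_v$. Its max-cut is $MT>2M\sum_vf(u_v)$. This contradicts the hypothesis and proves the claim.

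For $w$ as in the claim, put

$$W(u)=\sup\{w(s)\mid s\text{ is a star of size at most }u\}. \tag{5}$$

Then $0\le W\le f$. Concatenating stars gives (3), and stars with one label give (4). ∎

If all positive weights are allowed, then (4) with $x=y=2c$ forces $W(x)\ge x/4$. So a restriction on the weights is necessary for any improvement of (2) in this form.

## 3. THE BEST BOUND IN TERMS OF THE MAXIMUM EIGENVALUE

From now on graphs are unweighted and $C=\{1\}$, so a label is just a number $x>1$. Define

$$\Phi(\lambda)=\sup\{MC(G)/|V(G)|\ \mid\ \lambda_\infty(G)\le\lambda\}.$$

This function is nondecreasing. Passing to a maximum cut, we see that it is also the supremum of $|E(H)|/|V(H)|$ over bipartite graphs $H$ with $\lambda_\infty(H)\le\lambda$.

**Theorem 3.1.** *For every $\lambda\ge0$,*

$$\Phi(\lambda)=\min\{W(\lambda)\mid W\text{ is admissible}\}.$$

Proof. Theorem 2.2 gives $\Phi(\lambda)\le W(\lambda)$. For equality, apply Theorem 2.5 to the function equal to $\Phi(\lambda)$ at $\lambda$ and to $\infty$ elsewhere. ∎

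In particular, $MC(G)\le\Phi(\lambda_\infty)n$ holds for positive integer weights as well.

For example, let $w(x)$ equal $0$, $\frac12$ and $1$ on $(1,\frac32]$, $(\frac32,3)$ and $[3,\infty)$, respectively. Then $w\in\mathcal K$, and (5) gives $W(\frac92)=1$. Even cycles have $\lambda_\infty=4$, so $\Phi=1$ on $[4,\frac92]$.

A bipartite graph with $\lambda_\infty<4$ contains no cycle and no $K_{1,3}$, so its components are paths. Hence

$$\Phi(\lambda)=1-\frac1k\qquad\text{for}\quad 2+2\cos\frac\pi k\le\lambda<2+2\cos\frac\pi{k+1},\quad k\ge1. \tag{6}$$

The next proof lowers an eigenvalue by deleting a sparse net, a device taken from [JTYZZ].

**Lemma 3.2.** *For $\lambda\ge4$ and every positive integer $R$,*

$$\Phi\big(\lambda(1-\lambda^{-4R})^{1/(2R)}\big)\ge\Phi(\lambda)-\frac\lambda R.$$

*Consequently, $\Phi$ is continuous on $[4,\infty)$.*

Proof. Since $\Phi(\lambda)\ge1$, it suffices to consider connected bipartite graphs $H$ that have $\lambda_\infty\le\lambda$ and contain a cycle. Replacing $H$ by a connected cover, we may assume that its order $n$ is at least $R$. The labels of Lemma 2.1 lift to the cover, so $\lambda_\infty\le\lambda$ still holds.

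Let $Z$ be a maximal set of vertices at mutual distances greater than $2R$. The balls of radius $R$ around them are disjoint, so $|Z|\le n/R$. All degrees are at most $\lambda$. Thus deleting the edges that meet $Z$ removes at most $\lambda n/R$ edges. Call the resulting graph $H'$.

Put $T=P(H)^{2R}$ and $T'=P(H')^{2R}$, and let $g$ be a positive eigenvector of $P(H)$. Entrywise, $0\le T'\le T$ and $Tg\le\lambda^{2R}g$. Every vertex $v$ is within distance $2R$ of some $z\in Z$. Then $T_{vz}\ge1$ and $T'_{vz}=0$, and also $g_v\le(Tg)_z\le\lambda^{2R}g_z$. Therefore

$$(T'g)_v\le(Tg)_v-g_z\le(\lambda^{2R}-\lambda^{-2R})g_v.$$

It follows that $\lambda_\infty(H')^{2R}\le\lambda^{2R}-\lambda^{-2R}$, which proves the inequality. The estimate is uniform on bounded intervals and $\Phi$ is monotone, so continuity follows. ∎

For a positive integer $N$, put $L=\lfloor N\lambda\rfloor$. Let $\Phi_N(\lambda)$ be the minimum of $z_L$ over $z_0,\dots,z_L\ge0$ subject to

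$$z_p+z_q\le z_{p+q}\quad\text{if }p+q\le L,\qquad z_p+z_q\ge1\quad\text{if }\frac N{p+1}+\frac N{q+1}<1.$$

**Proposition 3.3.** *For every $\lambda\ge0$ we have $\Phi(\lambda)\le\Phi_N(\lambda)\le\Phi((1+1/N)\lambda)$, and $\Phi_N(\lambda)\to\Phi(\lambda)$ as $N\to\infty$.*

Proof. A feasible $z$ is nondecreasing. It defines an admissible function by $W(x)=z_{\lfloor Nx\rfloor}$ for $x\le\lambda$ and $W(x)=\infty$ otherwise. This gives the first inequality.

For the second, let $W$ attain the minimum in Theorem 3.1 at $(1+1/N)\lambda$, and put $z_p=W(p(N+1)/N^2)$. The first group of constraints holds by (3). In the second group $p,q\ge N$, so the two arguments of $W$ are at least $(p+1)/N$ and $(q+1)/N$. They can thus be decreased to a conjugate pair, and (4) applies. Convergence follows from (6) and Lemma 3.2. ∎

We turn to an explicit bound. For $\lambda\ge4$ write $\lambda=m+\eta$, where $m$ is an odd integer and $|\eta|\le1$. Define

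$$\Psi(\lambda)=\frac\lambda4-\frac{(1-\eta^2)(1+|\eta|)}{4(m-\eta|\eta|)}. \tag{7}$$

This is a Lipschitz function, and it equals $\lambda/4$ only at even integers.

Suppose that $\lambda$ is not an even integer. Let $2a$ and $2b$ be the two consecutive even integers enclosing it, named so that $e:=|\lambda-2b|\le1$. Thus $m=a+b$, $e=1-|\eta|$, and $a,b\ge2$. Put

$$\gamma=\frac a{\lambda-a},\qquad t=\frac{\lambda-2b}{\gamma-1}=\frac{e(\lambda-a)}{2-e}. \tag{8}$$

The sign of $\gamma-1$ is $a-b$. We have $\gamma\le3$ and $|\gamma-1|=(2-e)/(\lambda-a)\ge1/\lambda$. As $\lambda$ moves from $2b$ to $m$, the number $t$ increases continuously from $0$ to $b$. For even $\lambda$ we set $t=0$.

Let $\Delta=2a+e(\lambda-2a)=m-\eta|\eta|$. Then $t/(a+t)=e(\lambda-a)/\Delta$ and $\Delta-2(\lambda-a)=(a-b)(2-e)^2$. Consequently

$$\bar d:=\frac{a(b+t)}{a+t}=b+(a-b)\frac t{a+t}=\frac\lambda2-\frac{e(2-e)^2}{2\Delta}=2\Psi(\lambda). \tag{9}$$

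**Theorem 3.4.** *Let $\lambda\ge4$, and let $\omega$ be the distance from $t$ to the nearest integer. Every graph of order $n$ with $\lambda_\infty\le\lambda$ satisfies*

$$MC(G)\le\Big(\Psi(\lambda)-\frac{\omega^2}{39\lambda^3}\Big)n.$$

Proof. For even $\lambda$ this follows from (1). Otherwise let $H$ be the spanning subgraph formed by a maximum cut. Denote its degrees by $d_v$, put $P=P(H)$, and write $|E(H)|=(\Psi(\lambda)-\beta)n$. We must bound $\beta$ from below.

Put $g_v=\gamma$ if $d_v$ is closer to $a$ than to $b$, and $g_v=1$ otherwise. In these two cases let $\kappa_v$ be $\kappa:=\gamma^2+2\gamma-1$ and $2$, respectively. Then $(g_v+g_w)^2\ge\kappa_v+\kappa_w$ for all $v,w$. Hence

$$0\le g^T(\lambda I-P)g\le\sum_vh(d_v),$$

where $h(d)=\lambda\gamma^2-\kappa d$ for integers $d$ closer to $a$, and $h(d)=\lambda-2d$ for integers $d$ closer to $b$.

We have $h(a)=\gamma(\lambda-2a)$ and $h(b)=\lambda-2b$. By (8) and (9), the linear function agreeing with $h$ at $a$ and $b$ is $\alpha(\bar d-d)$, where $\alpha=e+\gamma(2-e)\le6$. Moreover,

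$$\alpha-2=(\gamma-1)(2-e),\qquad\kappa-\alpha=(\gamma-1)(\gamma+1+e).$$

Both numbers have the sign of $a-b$, and both have absolute value at least $1/\lambda$. Writing $\rho_v$ for the distance from $d_v$ to $\{a,b\}$, we obtain $h(d_v)\le\alpha(\bar d-d_v)-\rho_v/\lambda$. Summation gives

$$g^T(\lambda I-P)g+\frac1\lambda\sum_v\rho_v\le2\alpha\beta n. \tag{10}$$

Thus $\beta\ge0$, and each term on the left is at most $12\beta n$.

Let $v$ have degree $b$, and let $t_v$ of its neighbours $w$ have $g_w=\gamma$. The entry of $(\lambda I-P)g$ at $v$ is $(t-t_v)(\gamma-1)$, whose absolute value is at least $\omega/\lambda$. The eigenvalues of $\lambda I-P$ lie in $[0,\lambda]$. So the number $n_b$ of vertices of degree $b$ satisfies

$$n_b\frac{\omega^2}{\lambda^2}\le\|(\lambda I-P)g\|^2\le\lambda\,g^T(\lambda I-P)g\le12\lambda\beta n.$$

On the other hand, $|d_v-a|\le2\rho_v$ unless $d_v=b$, and $|\bar d-a|=a/(a+t)\ge1/3$. Using (10) again,

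$$n_b\ge\sum_v|d_v-a|-2\sum_v\rho_v\ge\Big(\frac13-2\beta-24\lambda\beta\Big)n\ge\Big(\frac13-25\lambda\beta\Big)n.$$

Together these give $\omega^2/3\le12\lambda^3\beta+25\lambda\beta\omega^2\le13\lambda^3\beta$. ∎

## 4. MAX-CUT AND EIGENVALUES IN SPECIAL CLASSES

For walk-regular graphs, and in particular for vertex-transitive graphs, $\varphi(G)=\lambda_\infty n/4$ [DS, Theorem 6]. When $\lambda_\infty\ge4$, the bound $\Psi(\lambda_\infty)n$ is therefore below the semidefinite bound by $n$ times the correction term in (7).

**Circulants.** The 4-regular circulant $C_{n,r}$ consists of an $n$-cycle and its chords of length $r$. The following max-cuts are taken from the table in [MP].

| $n$ | $r$ | $MC(C_{n,r})$ | $\varphi=\lambda_\infty n/4$ | $\Psi(\lambda_\infty)n$ |
|---|---|---|---|---|
| 10 | 4 | 16 | 18.09 | 17.67 |
| 12 | 4 | 18 | 20.20 | 19.70 |
| 13 | 2 | 18 | 20.17 | 19.89 |
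| 13 | 3 | 22 | 24.18 | 23.62 |
| 15 | 3 | 26 | 28.40 | 27.81 |

Every cut of a 4-regular graph has even size. Rounding down to an even integer, the last column gives the optimum in each row, while $\varphi$ does not.

**The Coxeter graph.** Here $n=28$, $\lambda_\infty=4+\sqrt2$ and $MC=36$. The semidefinite bound is about $37.9$, and adding all triangle inequalities lowers it to $36.75$ [DS, Example 3]. Formula (7) gives $56-14\sqrt2<36.21$.

**Complete graphs.** For odd $n\ge3$, Corollary 2.3 gives the exact value $MC(K_n)=(n^2-1)/4$. The Lasserre hierarchy retains the value $n^2/4$ for a number of levels proportional to $n$ [La]. So no fixed level of that hierarchy implies Corollary 2.3.

**Ramanujan graphs.** Let $G$ be $r$-regular with $\lambda_\infty\le r+2\sqrt{r-1}$. By (7), a cut contains less than $0.950$ of the edges if $r=3$, and less than $0.912$ if $r=4$. The corresponding bounds in [NRT] are $0.953$ and $0.916$.

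## 5. EXACT AND NEARLY EXACT GRAPHS

We keep the notation (8).

**Proposition 5.1.** *For $\lambda\ge4$, we have $\Phi(\lambda)=\Psi(\lambda)$ if and only if $t$ is an integer. In that case some graph with $\lambda_\infty=\lambda$ has $MC(G)=\Psi(\lambda)n$.*

Proof. Necessity follows from Theorem 3.4. For even $\lambda$, take a regular bipartite graph of degree $\lambda/2$.

For an integer $t$ with $1\le t\le b$, take two copies of $K_{t,a}$. Join their classes of size $a$ by a $(b-t)$-regular bipartite graph, which is possible since $b-t\le a$. The resulting graph is bipartite and has average degree $\bar d$. Let $g$ be $\gamma$ on the classes of size $t$ and $1$ on the other two. Then $Pg=\lambda g$ by (8). Since $g$ is positive, $\lambda_\infty=\lambda$. ∎

For $k\ge2$, the interval $[2k,2k+2]$ thus contains exactly $2k+2$ points at which $\Psi$ is best possible. At the remaining points we use expanders to show that the loss is small.

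**Theorem 5.2.** *There is an absolute constant $K$ such that, for all $\lambda\ge4$,*

$$\frac{\omega^2}{39\lambda^3}\le\Psi(\lambda)-\Phi(\lambda)\le\frac K{\lambda^3}.$$

Proof. The first inequality is Theorem 3.4. For the second we may assume that $\lambda$ is large. We first treat the case in which $t$ is positive and rational. Below, $K_1,K_2,K_3$ are absolute positive constants.

By Friedman's theorem [F], for every large even $s$ there is a cubic graph of order $s$ whose adjacency matrix $X$ has all eigenvalues but one in $[-2.9,2.9]$. Both this graph and its bipartite double cover have second smallest Laplacian eigenvalue at least $1/10$.

Take disjoint sets $U$ and $B$ of large even sizes with $a|U|=t|B|$, and put $n=|U|+|B|$. Choose $t_v\in\{\lfloor t\rfloor,\lceil t\rceil\}$ for $v\in B$, with mean $t$. We construct a symmetric nonnegative integer matrix $A$ on $U\cup B$ with the following properties:

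- its $U\times U$ block is zero;
- each row in $U$ has sum $a$;
- each row $v\in B$ has sum $b$, of which $t_v$ lies in the columns $U$.

Put $r=\lfloor\lambda/16\rfloor$. If $t\le b/2$, then $b-t_v\ge3r$ for all $v\in B$. In this case place $rX$ on $B\times B$, and let $Y=B$. If $t>b/2$, then all $t_v\ge3r$. In this case choose $U'\subset U$ and $B'\subset B$, both of size $\min(|U|,|B|)$, place $rX$ on $U'\times B'$, and let $Y=U'\cup B'$.

In either case, complete the $U\times B$ block arbitrarily to the required row and column sums. This is possible because the missing sums are nonnegative integers with equal totals. Extend by symmetry, and fill up the rows in $B$ on the diagonal. Every row outside $Y$ then has sum at least $r$ in the columns $Y$.

For a vector $z$, let $\mathcal E(z)=\sum_{v<w}A_{vw}(z_v-z_w)^2$, and let $\nu$ be the mean of $z$ on $Y$. The choice of $X$ gives $\sum_{v\in Y}(z_v-\nu)^2\le10\,\mathcal E(z)/r$. Also,

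$$r\sum_{v\notin Y}(z_v-\nu)^2\le\sum_{v\notin Y,\,w\in Y}A_{vw}(z_v-\nu)^2\le2\mathcal E(z)+2\lambda\sum_{w\in Y}(z_w-\nu)^2.$$

Write $z_v=\mu+f_v$, where $\mu$ is the mean of $z$ over all indices. Since $\|f\|^2\le\sum_v(z_v-\nu)^2$, the two estimates imply

$$\mathcal E(z)\ge K_1\lambda\|f\|^2. \tag{11}$$

In particular, $A$ is irreducible.

Let $P=D+A$, where $D$ is the diagonal matrix of row sums. Let $g$ be $\gamma$ on $U$ and $1$ on $B$, so that $g_v\ge1/2$ for all $v$. Then $Pg=\lambda g+\xi$, where $\xi$ vanishes on $U$ and $\xi_v=(t_v-t)(\gamma-1)$ on $B$. Thus $\sum_v\xi_v=0$ and $|\xi_v|\le5/\lambda$.

Any vector $y$ can be written as $y_v=g_vz_v$. Expanding the quadratic form and using (11), we get

$$
\begin{aligned}
y^T(\lambda I-P)y&=\sum_{v<w}A_{vw}g_vg_w(z_v-z_w)^2-\sum_v\xi_vz_v^2\\
&\ge\Big(\frac{K_1\lambda}4-\frac5\lambda\Big)\|f\|^2-\frac{10}\lambda|\mu|\sqrt n\,\|f\|\ \ge\ -\frac{K_2n\mu^2}{\lambda^3}.
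\end{aligned}
$$

Since $n\mu^2\le\|z\|^2\le4\|y\|^2$, the maximum eigenvalue of $P$ is at most $\lambda'=\lambda+K_3\lambda^{-3}$.

Let $q$ be a positive eigenvector of $P$. For each $v$, form the star containing $A_{vw}$ copies of the label $1+q_w/q_v$ for every $w$. These stars are balanced, and their sizes $(Pq)_v/q_v$ are at most $\lambda'$. They contain $\bar d$ labels on average. Lemma 2.4 gives a bipartite graph with $\lambda_\infty\le\lambda'$ and average degree $\bar d$. By (9),

$$\Phi(\lambda+K_3\lambda^{-3})\ge\Psi(\lambda).$$

Finally, the values of $\lambda$ with $t$ positive and rational are dense. Given any large $\lambda_0$, choose such a $\lambda$ between $\lambda_0-3K_3\lambda_0^{-3}$ and $\lambda_0-2K_3\lambda_0^{-3}$. Then $\Phi(\lambda_0)\ge\Psi(\lambda)\ge\Psi(\lambda_0)-O(\lambda_0^{-3})$, because $\Psi$ is Lipschitz. ∎

Since $\omega=1/2$ for arbitrarily large $\lambda$, the exponent $3$ cannot be increased. We do not know a closed formula for $\Phi$ that is valid for all $\lambda$.
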